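# Switching Between Primal-Dual Proximal Algorithms: Periodic Divergence and a Classification of Compatible Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract** Latafat and Patrinos embedded several primal-dual algorithms in a family with two parameters $(\theta,\mu)$. We ask whether one may change from one member to another while iterating. We consider fixed stepsizes, no relaxation, and $\theta\in[0,2]$. For periodic schedules the answer is complete. Unless the schedule is constant or stays on the curve $\mu(2-\theta)=1$, it diverges geometrically on a convex problem with four primal and four dual variables, however small a bound is imposed on the normalized stepsizes. For slow switching, pairs of members fall into three explicit classes. Under the usual stepsize condition, pairs of the first class may be interleaved arbitrarily. For the second class, switching below nonincreasing residual tolerances guarantees convergence if and only if the tolerances are summable. For the third class, no prescribed tolerances or waiting times guarantee boundedness in Hilbert space.

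## 1 Introduction

We study splitting methods for the problem

$$\underset{x}{\text{minimize}}\ \ f(x)+g(x)+(h\,\square\, l)(Lx), \tag{1}$$

in which all four functions are convex, $f$ and $l^*$ are smooth, and $L$ is linear.

Using asymmetric forward-backward-adjoint splitting (AFBA) [11], Latafat and Patrinos [12] derived a family of algorithms for (1), indexed by $\theta$ and $\mu$. It contains the method of Condat and Vũ [6, 18], and hence that of Chambolle and Pock [4], as well as extensions of [7] and [2]. Some members evaluate the two proximal mappings in parallel and others in sequence. All of them update the same variables, call the same oracles and have the same fixed points. It is therefore tempting to mix them, for instance by using a parallel member whenever a second processor is free. Which members can be mixed?

Existing theory does not settle this. The analyses in [11, 12], and refinements of stepsize conditions such as [9, 13, 17], keep the extrapolation and correction parameters fixed. Each member is Fejér monotone in its own metric $S$, so a schedule of members is a variable metric method. The standard tool for such methods, due to Combettes and Vũ [5], requires $S_{k+1}\preceq(1+\eta_k)S_k$ with $\sum_k\eta_k<\infty$. Summability conditions also underlie recent adaptive and learned primal-dual schemes [3, 15, 16]. They exclude infinitely many switches between two different metrics. Switching can destabilize stable systems in general [14], but this leaves open whether a given schedule fails on a convex problem, and whether small stepsizes prevent the failure.

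We prove three results.

- Theorem 2.2 characterizes the periodic schedules that are safe for small stepsizes. In particular, simply alternating the Chambolle–Pock step with the primal corrector step SPCA of [12] can diverge, whatever positive bound is placed on $\gamma\sigma\|L\|^2$.
- Theorem 2.3 identifies members with different metrics between which one may still switch infinitely often, provided the switches are rare enough. No reduction of the stepsizes is needed. The pair just mentioned is an example.
- Theorem 2.4 shows that, in Hilbert space, no other pairs admit a problem-independent rule based on waiting times or residual tolerances. It also shows that the summability required of the residuals in Theorem 2.3 is sharp.

Two ideas behind the counterexamples come from elsewhere. The linear examples use parametric resonance [10, §27]. The nonlinear example exploits rotational symmetry, as Goujaud, Taylor and Dieuleveut [8] did to construct cycles of the heavy-ball method. Our mechanism for periodic schedules is a convex function that converts the fast ripple caused by the schedule into growth of a slow oscillation.

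Section 2 states the results and applies them to the named algorithms of [12]. Section 3 proves convergence, and Section 4 derives all the counterexamples from one test problem.

### Notation and Background

The spaces $\mathcal X$ and $\mathcal U$ are real Hilbert spaces, and $L^\top$ is the adjoint of $L$. For self-adjoint $S$ we write $\|z\|_S^2=\langle z,Sz\rangle$. The symbols $g^*$, $\partial g$, $\operatorname{prox}_g$, $\square$ and $\iota_X$ denote the conjugate, subdifferential, proximal mapping, infimal convolution and indicator function. We regard $\mathbb C$ as the Euclidean plane. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use two standard facts [1]. The graph of a maximally monotone operator is sequentially weak-strong closed. If $\|z^k-z^\star\|$ converges for each $z^\star$ in a nonempty set containing all weak sequential cluster points of $(z^k)$, then $(z^k)$ converges weakly to a point of that set (Opial's lemma).

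## 2 A Switched Primal-Dual Algorithm

By a *problem* we mean data satisfying the following.

**Assumption I.**

(i) $g$ and $h$ are proper closed convex, and $L:\mathcal X\to\mathcal U$ is bounded and linear.

(ii) $f$ and $l^*$ are convex and differentiable, and their gradients have Lipschitz constants $\beta_f$ and $\beta_l$.

(iii) The maximally monotone operator
$$T(x,u)=\big(\partial g(x)+\nabla f(x)+L^\top u\big)\times\big(\partial h^*(u)+\nabla l^*(u)-Lx\big)$$
has a zero.

Let $\gamma,\sigma>0$ be the primal and dual stepsizes. The substitution $x=\sqrt\gamma\,x'$, $u=\sqrt\sigma\,u'$ makes both equal to one, and replaces $\|L\|^2,\beta_f,\beta_l$ by $\gamma\sigma\|L\|^2,\gamma\beta_f,\sigma\beta_l$. We work in these units and call
$$\max\{\|L\|^2,\beta_f,\beta_l\}$$
the *size* of the problem. Small stepsizes correspond to small size.

For $\theta\in[0,2]$ and $\mu\in[0,1]$, put
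$$a=\mu(2-\theta),\qquad b=(1-\mu)(2-\theta).$$
A *member* is thus a pair $(a,b)$ with $a,b\ge0$ and $\theta=2-a-b\ge0$. A *schedule* is a sequence of members. For a constant schedule, the method below is [12, Alg. 1] with relaxation parameter $\lambda=1$.

**Algorithm 1** (Switched primal-dual iteration)

Given $z^0=(x^0,u^0)$ and a schedule $(a_k,b_k)$, compute for $k=0,1,\dots$

$$\begin{aligned}
\bar x^k&=\operatorname{prox}_g\big(x^k-L^\top u^k-\nabla f(x^k)\big), & \tilde x^k&=\bar x^k-x^k,\\
\bar u^k&=\operatorname{prox}_{h^*}\big(u^k+L(x^k+\theta_k\tilde x^k)-\nabla l^*(u^k)\big), & \tilde u^k&=\bar u^k-u^k,\\
x^{k+1}&=\bar x^k-a_kL^\top\tilde u^k, & u^{k+1}&=\bar u^k+b_kL\tilde x^k.
\end{aligned}$$

The next assumption is the stepsize condition [12, (9)], imposed on each member that is used.

**Assumption II.** There is $c_0>0$ such that every member of the schedule satisfies

$$G:=\begin{pmatrix}(1-\frac{\beta_f}2)\mathrm{Id}-b(1-\theta)L^\top L&(a-1)L^\top\\(a-1)L&(1-\frac{\beta_l}2)\mathrm{Id}-aLL^\top\end{pmatrix}\succeq c_0\,\mathrm{Id}.$$

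If the size is at most $1/100$, this holds with $c_0=1/2$ for all members at once.

Let $k_0=0$, and let $k_1<k_2<\cdots$ be the *switches*, that is, the indices at which the member differs from the preceding one. The $j$th *run* consists of the iterations $k_{j-1}\le k<k_j$. Its length and final residual are
$$D_j=k_j-k_{j-1},\qquad R_j=\|z^{k_j}-z^{k_j-1}\|.$$

**Definition 2.1** (Compatibility). Two distinct members $(a,b)$ and $(a',b')$ are *compatible* if

$$(1-a)b=(1-a')b'=0\quad\text{and}\quad a(1-a)=a'(1-a'), \tag{2}$$

and *incompatible* otherwise. A compatible pair is *strongly compatible* if $a=a'=1$, and *weakly compatible* otherwise.

The weakly compatible pairs are exactly
$$\{(0,0),(1,b)\}\ \ (0\le b\le1)\qquad\text{and}\qquad\{(a,0),(1-a,0)\}\ \ (0<a<\tfrac12).$$

**Theorem 2.2** (Periodic schedules). *Consider a periodic schedule.*

*(i) If it is constant, or if $a_k\equiv1$, then under Assumptions I and II the sequence $(z^k)$ converges weakly to a zero of $T$.*

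*(ii) Otherwise, for every $\delta>0$ there are a problem of size at most $\delta$ with $\mathcal X=\mathcal U=\mathbb R^4$, an initial point, and $q>1$ such that $\|z^k\|\ge cq^k$ for all $k$. One of $f,g,h^*,l^*$ is strongly convex with Lipschitz gradient, one is the indicator of a subspace, and the other two vanish. If $a_k\equiv0$ or $b_k\equiv0$, one can take $f=0$ and $l^*=0$.*

**Theorem 2.3** (Convergence). *Let Assumptions I and II hold, and let any two distinct members of the schedule be compatible. If*

$$\sum_j|a_{k_j}-a_{k_j-1}|\,\min\{1/D_j,\ R_j\}<\infty, \tag{3}$$

*then $(z^k)$ converges weakly to a zero of $T$.*

**Theorem 2.4** (Sharpness). *Fix $\delta>0$, two distinct members, and positive sequences $(\tau_j)$ and $(N_j)$. In each case below there are a problem of size at most $\delta$, an initial point, and a schedule of these two members that obeys the stated rule, for which $(z^k)$ is unbounded. In these problems $f=0$, $l^*=0$, and $g,h^*$ are indicators of closed subspaces.*

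*(i) The pair is weakly compatible, $(\tau_j)$ is nonincreasing with $\sum_j\tau_j=\infty$, and the rule is $R_j\le\tau_j$. Here $\mathcal X=\mathcal U=\mathbb R^2$.*

*(ii) The pair is weakly compatible, $(N_j)$ is nondecreasing with $\liminf_jN_j/j=0$, and the rule is $D_j\ge N_j$. Here $\mathcal X=\mathcal U=\ell^2$.*

*(iii) The pair is incompatible, the sequences are arbitrary, and the rule requires both $D_j\ge N_j$ and $R_j\le\tau_j$. Here $\mathcal X=\mathcal U=\ell^2$.*

For the algorithms named in [12], these theorems read as follows.

**SPCA $(1,0)$ and PPDCA $(1,1)$.** The first is sequential and the second parallel. They are strongly compatible, so under Assumption II they may be interleaved in any order, adaptively or not.

**SNCA $(0,0)$ with SPCA or PPDCA.** SNCA is the Condat–Vũ method, and both pairs are weakly compatible. Without smooth terms, Assumption II is just $\gamma\sigma\|L\|^2<1$. Every nonconstant periodic schedule can diverge. The rule $R_j\le\tau_j$, with $(\tau_j)$ nonincreasing, guarantees convergence exactly when $\sum_j\tau_j<\infty$. The rule $D_j\ge j^\alpha$ guarantees it for $\alpha>1$ and does not for $\alpha<1$. We do not decide the borderline case $\alpha=1$.

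**SDCA $(0,b)$ with $0<b<2$, PDCA $(0,2)$ and PPCA $(2,0)$.** Each is incompatible with every other member, however close. Thus Theorem 2.4(iii) applies even to arbitrarily small changes of $\theta$ within SDCA.

## 3 Convergence for Compatible Members

For a fixed member, write $z\mapsto z^+$ for one iteration. Set $\vartheta=1-\theta=a+b-1$ and

$$E=\begin{pmatrix}\mathrm{Id}&-aL^\top\\bL&\mathrm{Id}\end{pmatrix},\qquad B=\begin{pmatrix}\mathrm{Id}&-L^\top\\\vartheta L&\mathrm{Id}\end{pmatrix},\qquad Qz=(\nabla f(x),\nabla l^*(u)).$$

Algorithm 1 then gives

$$z^+=z+E\tilde z,\qquad -B\tilde z-Qz\in(T-Q)\bar z. \tag{4}$$

The first lemma is a two-point form of the AFBA estimate in [11, 12]. We include a proof for completeness.

**Lemma 3.1.** *Let Assumptions I and II hold. Then $E$ is invertible, $S=BE^{-1}$ is self-adjoint, $\|E^{\pm1}\|\le C$, and $c\,\mathrm{Id}\preceq S\preceq C\,\mathrm{Id}$, with constants depending only on $\|L\|$ and $c_0$. For all $z_1,z_2$,*

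$$\|z_1^+-z_2^+\|_S^2\le\|z_1-z_2\|_S^2-\|\tilde z_1-\tilde z_2\|_G^2. \tag{5}$$

*Proof.* The claims about $E$ follow from
$$E(2\mathrm{Id}-E)=\operatorname{diag}(\mathrm{Id}+abL^\top L,\ \mathrm{Id}+abLL^\top).$$
With $U=\operatorname{diag}(\beta_f\mathrm{Id},\beta_l\mathrm{Id})$, multiplication gives

$$\|z\|_G^2=\langle Bz,(2\mathrm{Id}-E)z\rangle-\tfrac12\|z\|_U^2,\qquad E^\top SE=\begin{pmatrix}\mathrm{Id}+b\vartheta L^\top L&(b-1)L^\top\\(b-1)L&\mathrm{Id}+aLL^\top\end{pmatrix}. \tag{6}$$

Thus $S$ is self-adjoint. The Schur complement of the lower right block is
$$(\mathrm{Id}+abL^\top L)(\mathrm{Id}+\vartheta L^\top L)(\mathrm{Id}+aL^\top L)^{-1}.$$
For the lower bound on $S$ it therefore suffices that $\mathrm{Id}+\vartheta L^\top L\succeq c\,\mathrm{Id}$, which is clear if $\vartheta\ge0$. If $\vartheta<0$, the first identity in (6) at $z=(x,-\vartheta Lx)$ gives
$$(\mathrm{Id}+\vartheta L^\top L)(\mathrm{Id}-a\vartheta L^\top L)\succeq c_0\mathrm{Id}.$$
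The factors commute and the second lies between $\mathrm{Id}$ and $C\,\mathrm{Id}$, so the bound follows.

Let $\Delta$ denote differences between the two iterations. By (4), monotonicity of $T-Q$ and cocoercivity of the gradients,
$$\langle B\Delta\tilde z,\Delta\bar z\rangle\le-\langle Qz_1-Qz_2,\Delta z+\Delta\tilde z\rangle\le\tfrac14\|\Delta\tilde z\|_U^2.$$
Insert this into
$$\|\Delta z^+\|_S^2=\|\Delta z\|_S^2+2\langle B\Delta\tilde z,\Delta\bar z\rangle-\langle B\Delta\tilde z,(2\mathrm{Id}-E)\Delta\tilde z\rangle$$
and use (6). □

When $(1-a)b=0$, checking $SE=B$ shows that

$$S=\begin{pmatrix}\mathrm{Id}&0\\0&\mathrm{Id}-a(1-a)LL^\top\end{pmatrix}+(a-1)\begin{pmatrix}0&L^\top\\L&0\end{pmatrix}. \tag{7}$$

The squared norms of compatible members therefore differ by a multiple of $\langle Lx,u\rangle$. The key observation is that the residual controls this form from both sides.

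**Lemma 3.2** (Coupling inequality). *Let Assumption I hold and $z^\star\in\operatorname{zer}T$. Uniformly over all members,*
$$|\langle L(x^+-x^\star),u^+-u^\star\rangle|\le C\|z^+-z\|\big(\|z^+-z^\star\|+\|z^+-z\|\big).$$

*Proof.* By (4), $(q_1,q_2):=-B\tilde z+Q\bar z-Qz\in T\bar z$. Monotonicity of $\partial(f+g)$ and of $\partial(h^*+l^*)$, used separately, gives
$$-\langle q_2,\bar u-u^\star\rangle\le\langle L(\bar x-x^\star),\bar u-u^\star\rangle\le\langle q_1,\bar x-x^\star\rangle.$$
The norms of $q_1$, $q_2$ and $\bar z-z^+$ are at most $C\|\tilde z\|\le C\|z^+-z\|$. The claim follows. □

Fix $z^\star\in\operatorname{zer}T$. Let $S_j$ be the metric of run $j$, and put
$$V_j=\|z^{k_{j-1}}-z^\star\|_{S_j}^2,\qquad\Sigma_j=\sum_{k_{j-1}\le k<k_j}\|z^{k+1}-z^k\|^2.$$
Apply (5) to the pairs $(z^k,z^\star)$, and then to the pairs $(z^k,z^{k+1})$. The latter shows that $\|z^{k+1}-z^k\|_{S_j}$ is nonincreasing during the run. For any schedule satisfying Assumption II we obtain

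$$\|z^{k_j}-z^\star\|_{S_j}^2\le V_j-c\Sigma_j,\qquad D_jR_j^2\le C\Sigma_j. \tag{8}$$

The metrics are uniformly equivalent, so $V_{j+1}\le CV_j$. Hence

$$D_jR_j^2\le C^j\|z^0-z^\star\|^2, \tag{9}$$

where $C$ is absolute if the size is at most $1/100$.

*Proof of Theorems 2.3 and 2.2(i).* If there are finitely many switches, (5) gives Fejér monotonicity from some index on, together with $z^{k+1}-z^k\to0$. The last paragraph of the proof then applies in the final metric.

Otherwise, let $\alpha_j=|a_{k_j}-a_{k_j-1}|\le1$, and let $\eta_j$ be the $j$th term of (3). By (7), Lemma 3.2 and (8), the jump at switch $j$ satisfies

$$\big|V_{j+1}-\|z^{k_j}-z^\star\|^2_{S_j}\big|\le C\alpha_jR_j\sqrt{V_j}\le\tfrac c2\Sigma_j+C\eta_j(1+V_j), \tag{10}$$

with $c$ as in (8). The last step is immediate if $R_j\le1/D_j$. In the other case it follows from Young's inequality and $D_jR_j^2\le C\Sigma_j$. Consequently
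$$1+V_{j+1}\le(1+C\eta_j)(1+V_j)-\tfrac c2\Sigma_j.$$
Thus $(V_j)$ is bounded, $\sum_j\Sigma_j<\infty$, and the jumps (10) are summable.

It follows that $(z^k)$ is bounded and $z^{k+1}-z^k\to0$. The squared distance to $z^\star$ in the current metric decreases up to summable errors, so it converges. By Lemma 3.2, $\langle L(x^k-x^\star),u^k-u^\star\rangle\to0$. Therefore (7) shows that $\|z^k-z^\star\|_{S_1}$ converges for every $z^\star\in\operatorname{zer}T$.

Finally, $\tilde z^k\to0$, and (4) provides elements of $T\bar z^k$ that tend strongly to zero. Every weak cluster point of $(z^k)$ is thus a zero of $T$, and Opial's lemma proves Theorem 2.3. Theorem 2.2(i) is the case in which the sum (3) vanishes. □

## 4 A Unified Construction of Divergent Sequences

Throughout this section we assume, without loss of generality, that $\delta\le1/100$. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\Phi:\mathbb K^2\to\mathbb R$ be convex with Lipschitz gradient and $\nabla\Phi(0)=0$. For small $\epsilon,s>0$, put
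$$\Lambda=\begin{pmatrix}\epsilon&0\\s&s\end{pmatrix},\qquad\|\Lambda\|^2\le\epsilon^2+2s^2.$$
The test problem has two forms. Functions that are not listed vanish.

- *Primal form:* $x=(y,w)$, $u=(v,m)$, $L=\Lambda$, $f=\Phi$, $h^*=\iota_{\{m=0\}}$.
- *Dual form:* $u=(y,w)$, $x=(v,m)$, $L=-\Lambda^\top$, $l^*=\Phi$, $g=\iota_{\{m=0\}}$.

In both forms $0\in\operatorname{zer}T$, and iteration $k$ evaluates $\nabla\Phi$ at $(y^k,w^k)$.

If $a_k\equiv0$, we instead place $\Phi$ in $g$ in the primal form. If $b_k\equiv0$, we place it in $h^*$ in the dual form. In these *proximal variants* there is no correction step on $(y,w)$, so the only change is that $\nabla\Phi$ is evaluated at $(y^{k+1},w^{k+1})$. Set $p=1$ for the proximal variants and $p=0$ otherwise.

Write $m=\epsilon Z$ and $w=\epsilon W$, and denote the evaluated gradient by $(\epsilon^2\psi^\circ,\epsilon\psi)$. We always have $\tilde m=-m$. In the primal form,
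$$\tilde y=-\epsilon(v+sZ+\epsilon\psi^\circ),\qquad\tilde w=-\epsilon(sZ+\psi),\qquad\tilde v=\epsilon(y+\theta\tilde y),$$
and the corrections are $-a\Lambda^\top(\tilde v,\tilde m)$ for $(y,w)$ and $b\Lambda(\tilde y,\tilde w)$ for $(v,m)$. In the dual form,
$$\tilde y=-\epsilon(v+\theta\epsilon y+\vartheta sZ+\epsilon\psi^\circ),\qquad\tilde w=-\epsilon(\vartheta sZ+\psi),\qquad\tilde v=\epsilon y,$$
and the corrections are the same with $a$ and $b$ exchanged. Both forms give

$$\begin{aligned}
y^+&=y+\epsilon(-v+sdZ)+\epsilon^2e_1, & Z^+&=-sn(v+stZ+\psi)+\epsilon e_3,\\
v^+&=v+\epsilon y+\epsilon^2e_2, & W^+&=W+sdZ-\psi,
\end{aligned} \tag{11}$$

where
$$(d,n,t)=\begin{cases}(a-1,\ b,\ 2)&\text{in the primal form,}\\(1-a,\ a,\ 2\vartheta)&\text{in the dual form.}\end{cases}$$
The $e_i$ are linear forms in $(y,v,Z,\psi^\circ)$ whose coefficients are real polynomials in $\epsilon,s,a,b$.

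### Periodic Schedules

**Lemma 4.1.** *If a periodic schedule is not constant and $a_k\not\equiv1$, then $\rho_k=d_kn_{k-1}$ is nonconstant in one of the two forms. One can use the primal form if $(a_k)$ is constant, and the dual form otherwise.*

*Proof.* If $a_k\equiv a\ne1$, the primal form has $\rho_k=(a-1)b_{k-1}$, which is nonconstant.

Now let $(a_k)$ be nonconstant, and suppose that $(1-a_k)a_{k-1}\equiv\rho$.

- If $\rho=0$, a nonzero term of $(a_k)$ forces all later terms to equal one.
- If $\rho>0$, all $a_k$ are positive and $a_k=1-\rho/a_{k-1}$. This map is increasing, so $(a_k)$ is monotone.
- If $\rho<0$, all $a_k$ exceed one, and $a_{k+1}-a_k=\frac{1-a_k}{a_k}(a_k-a_{k-1})$ with a factor of modulus less than one.

In each case periodicity forces $(a_k)$ to be constant, a contradiction. □

*Proof of Theorem 2.2(ii).* Let $N$ be the period, let $\operatorname{av}$ denote the mean over one period, and use the form provided by Lemma 4.1 with $\mathbb K=\mathbb C$.

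*Step 1: the function.* Put $\Gamma(j)=\operatorname{av}_k(\rho_k\rho_{k-j})$. For $\alpha\in(0,1)$ define
$$\Theta(\alpha)=\alpha_p\sum_{j\ge0}(1-\alpha_p)^j\,\Gamma(j+2-p),\qquad\alpha_p=\frac{\alpha}{1+p\alpha}.$$
This analytic function is not constant. Otherwise, comparing power series coefficients would make the periodic sequence $\Gamma$ constant, whereas
$$2\big(\Gamma(0)-\Gamma(1)\big)=\operatorname{av}(\rho_k-\rho_{k-1})^2>0.$$
Choose $\kappa\in(0,\delta/2)$ with $\Theta'(\kappa)\ne0$, and define

$$F(y,W)=\frac\kappa2\big(|y|^2+|W|^2\big)+\frac\nu2\,\frac{\operatorname{Im}(\overline y^{\,2}W^2)}{|y|^2+|W|^2},\qquad F(0)=0.$$

In this proof a bar denotes complex conjugation. The fraction is smooth away from the origin and homogeneous of degree two. Its Hessian is therefore bounded and its gradient is globally Lipschitz. For sufficiently small $|\nu|<\kappa$, the function $F$ is strongly convex with $2\kappa$-Lipschitz gradient. Choose such a $\nu$ so that
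$$\chi:=\Theta(\kappa-\nu)-\Theta(\kappa+\nu)>0.$$

For $\omega\in\mathbb C$ we have $F(\omega X)=|\omega|^2F(X)$, and hence $\nabla F(\omega X)=\omega\nabla F(X)$. Moreover,
$$\nabla_2F(1,W)=KW+O(|W|^3),\qquad KW=\kappa W+\nu\,\mathrm i\overline W.$$
The real-linear map $K$ has eigenvalues $\kappa\pm\nu\in(0,1)$ on the lines $\mathbb R(1\pm\mathrm i)$.

Take $\Phi(y,w)=F(\epsilon y,w)$. For small $\epsilon$ and $s$ the problem has size at most $\delta$, and in (11) we have $(\psi^\circ,\psi)=\nabla F(y^{k+p},W^{k+p})$.

*Step 2: an exact spiral.* We seek a solution of (11) of the form
$$(y^k,v^k,Z^k,W^k)=(1+\epsilon\xi)^k\,\big(1+\epsilon\hat y_k,\ V+\epsilon\hat v_k,\ \hat Z_k,\ \hat W_k\big),$$
where $\xi,V\in\mathbb C$, the hatted sequences are $N$-periodic, and $\hat y_0=\hat v_0=0$. Substitute this into (11), cancel $(1+\epsilon\xi)^k$ by homogeneity, and divide the equations for $y$ and $v$ by $\epsilon$. This gives $4N$ complex equations in $4N$ complex unknowns. They extend smoothly, in the real sense, to $\epsilon=0$, where they read

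$$\begin{aligned}
\xi+\hat y_{k+1}-\hat y_k&=-V+sd_k\hat Z_k, & \hat Z_{k+1}&=-sn_k(V+st_k\hat Z_k+\psi_k),\\
\xi V+\hat v_{k+1}-\hat v_k&=1, & \hat W_{k+1}&=\hat W_k+sd_k\hat Z_k-\psi_k,
\end{aligned} \tag{12}$$

with $\psi_k=\nabla_2F(1,\hat W_{k+p})$.

At $\epsilon=s=0$, a solution is $\xi=\mathrm i$, $V=-\mathrm i$, with all hatted sequences zero. To see that the Jacobian there is invertible, consider a vector in its kernel, marked by dots.

- The equation for $\hat Z$ gives $\dot Z=0$.
- The recursion $\dot W_{k+1}=\dot W_k-K\dot W_{k+p}$ is a strict contraction, so periodicity gives $\dot W=0$.
- Averaging the other equations gives $\dot\xi+\dot V=0$ and $\dot V-\dot\xi=0$. Hence $\dot\xi=\dot V=0$, and then $\dot y=\dot v=0$.

The implicit function theorem yields a solution depending smoothly on $(\epsilon,s)$ near $(0,0)$. For $\epsilon>0$ it is a trajectory of Algorithm 1. This also holds when $p=1$, because the proximal equation has a unique solution.

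*Step 3: the spiral expands.* Set $\epsilon=0$ and let $s\to0$. By smoothness, $\hat Z$ and $\hat W$ are $O(s)$. The equation for $\hat W$ has an invertible linear part, so $\hat W$ and $\psi$ are in fact $O(s^2)$.

Let $(\zeta_k)$ be the real periodic solution of

$$\zeta_{k+1}=sn_k(1-st_k\zeta_k). \tag{13}$$

Then $\zeta_k=sn_{k-1}+O(s^3)$. The sequence $Y_k=\hat Z_k+\zeta_kV$ satisfies $Y_{k+1}=-sn_k(st_kY_k+\psi_k)$, and so

$$sd_k\hat Z_k=-sd_k\zeta_kV-s^2\rho_k\psi_{k-1}+O(s^6). \tag{14}$$

In particular,
$$\hat W_{k+1}-\hat W_k+K\hat W_{k+p}=-s^2\rho_kV+O(s^4).$$
Let $V_\pm=(V\pm\mathrm i\overline V)/2$ be the components of $V$ along the eigenlines of $K$. Solving the last recursion on the line with eigenvalue $\alpha=\kappa\pm\nu$ shows that the corresponding component of $\psi_k$ is
$$-s^2\alpha_p\sum_{j\ge0}(1-\alpha_p)^j\rho_{k-1+p-j}\,V_\pm+O(s^4).$$
Therefore
$$-s^2\operatorname{av}(\rho_k\psi_{k-1})=s^4\big(\Theta(\kappa+\nu)V_++\Theta(\kappa-\nu)V_-\big)+O(s^6).$$
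Averaging the two left-hand equations of (12) and using (14), we find
$$\xi=-r(s)V-\tfrac\chi2s^4\,\mathrm i\overline V+O(s^6),\qquad\xi V=1,$$
with $r(s)$ real. Divide the first equation by $V$. Since $\overline V/V\to-1$,
$$2\operatorname{Re}\xi\,\operatorname{Im}\xi=\operatorname{Im}(\xi^2)=\tfrac\chi2s^4(1+o(1)).$$
As $\operatorname{Im}\xi\to1$, we have $\operatorname{Re}\xi>0$ for small $s>0$.

Fix such an $s$. By continuity, $\operatorname{Re}\xi>0$ also for small $\epsilon>0$. Then $q=|1+\epsilon\xi|>1$ and $|y^k|\ge q^k/2$ for all $k$. □

### Slow Switching

We now take $\mathbb K=\mathbb R$ and $\Phi=0$, so that $(y,v,Z)$ evolves linearly and independently of $w$. The initial point is $y^0=1$, $v^0=m^0=w^0=0$. Let $P$ and $P'$ be the two members, with primes marking quantities that belong to $P'$.

For the constant schedule $P$, recursion (13) has the fixed point $\zeta=sn/(1+s^2nt)$. Put
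$$r=1+sd\zeta,\qquad r_*=s(\zeta-\zeta')\Big(\frac{d'}{1+s^2n't'}-\frac{d}{1+s^2nt}\Big).$$
In the primal and dual forms, respectively,
$$r-1=\frac{s^2(a-1)b}{1+2s^2b}\qquad\text{and}\qquad r-1=\frac{s^2a(1-a)}{1+2s^2a\vartheta}.$$
We choose the form, and $s>0$ with $2s^2<\delta$, as follows.

- *Incompatible pair.* Suppose that $r=r'$ identically in $s$ in both forms. The primal form gives $(1-a)b=(1-a')b'$. A nonzero common value would force $b=b'$ and then $P=P'$, so the value is zero. The dual form gives $a(1-a)=a'(1-a')$, so (2) holds, a contradiction. We can thus choose a form and a small $s$ with $r\ne r'$.
- *Weakly compatible pair.* Use the dual form. The list after Definition 2.1 shows that $r=r'$. Moreover, $r_*=s^2(a-a')^2+O(s^4)$. Choose a small $s$ with $r_*\ne0$, so that also $\zeta\ne\zeta'$.

For an integer $D$, set $M_D=D$ in the first case and $M_D=1$ in the second. Unless indicated otherwise, constants below depend only on the pair and on $s$.

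For an arbitrary schedule, define $\zeta_k$ by (13) with $\zeta_0=0$, and let $r_k=1+sd_k\zeta_k$. Since $|d|\le1$, $|n|,|t|\le2$ and $s<1/10$, we have $|r_k-1|\le0.03$. Write
$$y^k+\mathrm i\sqrt r\,v^k=A_ke^{\mathrm i\varphi_k}.$$

**Lemma 4.2.** *For small $\epsilon$, uniformly over all schedules and all $k$, we have $A_k>0$, $Z^k=-\zeta_kv^k+O(\epsilon A_k)$, and*

$$\log\frac{A_{k+1}}{A_k}=-\epsilon\,\frac{r_k-r}{2\sqrt r}\sin2\varphi_k+O(\epsilon^2),\qquad\frac\epsilon2\le\varphi_{k+1}-\varphi_k\le2\epsilon. \tag{15}$$

*Proof.* Let $Y^k=Z^k+\zeta_kv^k$, so that $Y^0=0$. By (11) and (13),
$$Y^{k+1}=-s^2n_kt_kY^k+O\big(\epsilon(A_k+|Y^k|)\big),\qquad A_{k+1}=A_k+O\big(\epsilon(A_k+|Y^k|)\big).$$
Since $|s^2n_kt_k|\le0.04$, induction gives $A_k>0$ and $|Y^k|\le C\epsilon A_k$. Hence
$$y^{k+1}=y^k-\epsilon r_kv^k+O(\epsilon^2A_k),\qquad v^{k+1}=v^k+\epsilon y^k+O(\epsilon^2A_k).$$
One iteration therefore multiplies $A_ke^{\mathrm i\varphi_k}$ by
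$$1+\mathrm i\epsilon\sqrt r-\epsilon r^{-1/2}(r_k-r)e^{-\mathrm i\varphi_k}\sin\varphi_k+O(\epsilon^2).$$
Taking logarithms gives (15). □

We build schedules from *blocks* of $2D$ iterations. A *passive* block uses only $P$. An *active* block uses $P'$ for $D$ iterations and then $P$ for $D$ iterations. The first block is always preceded by $D$ iterations of $P$. Given an arc $I$, the *greedy rule* makes a block active exactly when its initial phase lies in $I$ modulo $2\pi$.

**Lemma 4.3** (Amplification). *One of the arcs $I=\pm[\pi/12,5\pi/12]$ has the following property. For every sufficiently small $\eta>0$ there are $c_\eta>0$ and $D_0$ such that, if $D\ge D_0$ and $\epsilon=\eta/D$, the greedy rule produces infinitely many active blocks. Over any consecutive greedy blocks, $J$ of which are active, $\log A_k$ changes by at least*
$$c_\eta JM_D/D-1.$$

*Proof.* During a run of $P$, the deviation $\zeta_k-\zeta$ is multiplied by $-s^2nt$ at each step, and likewise for $P'$. A passive block therefore has $\sum|r_k-r|=O(2^{-D})$. Summing two geometric series over an active block gives
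$$\sum(r_k-r)=D(r'-r)+r_*+O(2^{-D}),\qquad\sum|r_k-r|\le CM_D.$$
For large $D$, the first sum has a fixed sign and modulus at least $cM_D$. Choose $I$ so that $\sin2\varphi$ has the opposite sign on $I$. Note that $|\sin2\varphi|\ge1/2$ there.

The phase advances by between $\eta$ and $4\eta$ in each block. Take $D_0$ large enough that $2^{-D_0}\le\eta$. By (15), an active block starting in $I$ raises $\log A_k$ by at least $\epsilon M_D(c-C\eta)$. A passive block lowers it by at most $C\epsilon\eta$.

For small $\eta$, each complete passage through $I$ contains at least $1/(5\eta)$ active blocks, and at most $7/\eta$ passive blocks occur consecutively. So there are infinitely many active blocks, and a stretch with $J$ active blocks has at most $35J+7/\eta$ passive ones. The total change is at least
$$\epsilon JM_D(c-C\eta)-C\epsilon.$$
The claim follows for small $\eta$ and large $D_0$. □

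*Proof of Theorem 2.4.* Fix a small $\eta$, and enlarge $D_0$ so that $(\eta/D_0)^2+2s^2\le\delta$.

*Parts (ii) and (iii).* Our initial point will satisfy $\|z^0\|\le1$. In part (iii), inequality (9) with $z^\star=0$ shows that $R_j\le\tau_j$ whenever $D_j\ge C^j/\tau_j^2$. By enlarging $N_j$, it therefore suffices in both parts to enforce $D_j\ge N_j$ for a nondecreasing integer sequence.

Take the Hilbert direct sum of test problems indexed by $i\ge1$. They share the form and the value of $s$. Component $i$ has a parameter $\epsilon_i$, chosen below, and its initial point is scaled by $2^{-i}$. The components evolve independently under the common schedule.

We choose $\epsilon_i$ and the schedule in stages. Before stage $i$, suppose that $k'$ iterations with $j'$ switches have been scheduled, ending with $P$ if $k'>0$. Choose $J$ so that
$$D=\max\{D_0,\ k',\ N_{j'+2J}\}\qquad\text{satisfies}\qquad c_\eta JM_D/D\ge2i.$$
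In part (iii) this is possible because $M_D=D$. In part (ii) it is possible because $(N_j)$ is nondecreasing and $\liminf_jN_j/j=0$.

Set $\epsilon_i=\eta/D$. Append $D$ iterations of $P$, and then apply the greedy rule for component $i$ until $J$ active blocks are complete. Runs $j'+1,\dots,j'+2J$ have length at least $D$, as required.

By (15), the first $k'+D\le2D$ iterations change the log-amplitude of component $i$ by $O(\eta)$. Lemma 4.3 then shows that its amplitude at the end of stage $i$ is at least $c\,2^{-i}e^{2i}$. Thus $(z^k)$ is unbounded.

*Part (i).* Use a single test problem with a fixed large $D$ and $\epsilon=\eta/D$. By Lemma 4.2 and (11), $\|z^{k+1}-z^k\|\le C\epsilon A_k$, and $A_k$ changes by a bounded factor within a block. For large $D$, the residuals at the two switches of an active block are therefore at most the amplitude at its start.

Modify the greedy rule by allowing the $i$th active block to start only if also $A_k\le\tau_{2i}$. Then $R_j\le\tau_j$ for all $j$.

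There are still infinitely many active blocks. Otherwise $(z^k)$ would converge to a zero of $T$, by Theorem 2.3. All zeros have $y=v=0$, so $A_k\to0$. Since the phase keeps returning to $I$, another active block would start.

Let $A_{(i)}$ be the amplitude at the start of the $i$th active block. Consider the last earlier block at which the modification overruled the greedy rule. Its initial amplitude exceeded $\tau_{2i'}\ge\tau_{2i}$ for some $i'\le i$, and the blocks between it and the $i$th active block are greedy. If there is no such block, compare with $A_0=1$ instead. In both cases Lemma 4.3 gives $A_{(i)}\ge c\min\{1,\tau_{2i}\}$. Since $(\tau_j)$ is nonincreasing and not summable,

$$\sum_iA_{(i)}=\infty. \tag{16}$$

Let $e$ be the unit vector of the coordinate $w$. The whole line $\mathbb Re$ lies in $\operatorname{zer}T$. Fejér monotonicity with respect to every point of this line forces $\langle Se,z^k\rangle$ to be constant during each run, where $S$ is the current metric.

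The $w$-coordinate of $Lx$ is $-sm$. By (7), an active block starting at $k$ therefore changes $\langle Se,z^k\rangle$ by
$$(a-a')s\,(m^k-m^{k+D})=\epsilon s(a-a')\big((\zeta'-\zeta)v^k+O(\eta A_k)\big).$$
Here we used Lemma 4.2 together with $\zeta_k=\zeta+O(2^{-D})$, $\zeta_{k+D}=\zeta'+O(2^{-D})$ and $v^{k+D}=v^k+O(\eta A_k)$.

On $I$, the number $v^k$ has a fixed sign and $|v^k|\ge A_k/5$. For sufficiently small $\eta$, all these changes thus have the same sign, and the $i$th has modulus at least $c\epsilon A_{(i)}$. By (16) their sum diverges, so $(z^k)$ is unbounded. □
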